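\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\RDR}{\mathit{RDR}}
\newcommand{\CCR}{\mathit{CCR}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\par\smallskip\noindent\textbf{\textit{Proof:}} }
\newcommand{\done}{\hfill$\square$\par}

\begin{document}

\title{Deriving Distance Concentration by Leaving Out One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When data points have many independent and identically distributed coordinates, the nearest and the farthest of them lie at almost the same distance from a query. For the $L_k$ Minkowski distance, this is the main theorem of Peng, Gui and Wu. The usual proofs first determine the limit of each rescaled distance, either by a variance computation, which needs a moment of order $2k$, or by quoting the law of large numbers. In this paper, we compare two distances directly. Their relative difference satisfies an exact quadratic identity, and deleting one coordinate from that identity proves the theorem. The argument covers every real $k>0$ and needs only a moment of order $k$. It uses no law of large numbers, truncation, transform or maximal inequality. We also treat almost sure convergence and arbitrary query points, and recover the companion theorems on the Chebyshev distance, the cosine distance and the manifold effect.
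\end{abstract}

\section{Introduction}
Many methods of classification and clustering decide which samples are similar by comparing distances. In high dimension these comparisons can lose their meaning, because the gap between the largest and smallest distances becomes negligible relative to the distances themselves. Peng, Gui and Wu \cite{PGW} study this \emph{distance concentration} as one cause of the curse of dimensionality. Their Theorem 1, on the Minkowski distance, is the subject of this paper.

The theorem is stated in \cite{PGW} for independent and identically distributed (IID) coordinates. It is proved there for uniform data and a query at the origin, with the remark that other cases are similar. The shortest general derivation we know is that of Biau and Mason \cite{BM}, who assume a finite $k$-th moment and apply the law of large numbers to each distance. All the work then lies in that law, which must be proved without a finite variance.

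Determining the limit of each distance turns out to be an avoidable step. The theorem concerns a ratio, and the relative difference of two nonnegative numbers always lies in $[-1,1]$. It can therefore be squared and averaged however heavy the tails of the data are, so nothing has to be truncated. The contributions of this paper are as follows:
\begin{itemize}
\item We prove the concentration of the Minkowski distance from one algebraic identity and one application of dominated convergence. The complete argument is Lemma 1 and the short proof of Theorem 1.
\item We obtain the concentration of the cosine distance, and the rate $d^{-1/2}$ for bounded data, from the same lemma.
\item As a separate supplement, we prove the remark of \cite{PGW} that the query may be any point, with convergence uniform over all queries.
\end{itemize}

Section \ref{sec2} proves the lemma. Section \ref{sec3} treats the three distances and compares the proof with earlier ones. Section \ref{sec4} covers the manifold effect, and Section \ref{sec5} concludes. Theorems are numbered as in \cite{PGW}.

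\section{Background Mathematics}\label{sec2}
We write $\pto$ for convergence in probability as $d\to\infty$, and $\E(z;F)$ for $\E(z\mathbf 1_F)$. Unless stated otherwise, $0/0=0$. Two basic facts are needed.

\head{Dominated Convergence:} If $z_d\to z$ almost surely and $|z_d|\le w$ with $\E w<\infty$, then $\E z_d\to\E z$.

\head{Divergence of a Positive Series:} If $w_1,w_2,\ldots\ge0$ are IID and $\E w_1>0$, then $\sum_j w_j=\infty$ almost surely. Indeed, choose $\delta>0$ with $\Pr(w_1\le\delta)<1$. The probability that all terms after a given index are at most $\delta$ is $\lim_N\Pr(w_1\le\delta)^N=0$.

\head{Lemma 1:} Let $(x_j,w_j)$, $j\ge1$, be IID pairs with $|x_j|\le w_j$, $\E x_1=0$ and $0<\E w_1<\infty$. Put
\[
W_d=w_1+\cdots+w_d,\qquad R_d=\frac{x_1+\cdots+x_d}{W_d}\in[-1,1].
\]
Then
\begin{equation}\label{main}
\E(w_1)\,\E(R_d^2)\le 6\,\E\left(\frac{w_1^2}{W_{d+1}}\right)\longrightarrow0 .
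\end{equation}

\pf Let $R=R_{d+1}$. The terms $w_jR^2-x_jR$, $1\le j\le d+1$, sum to zero by the definition of $R$, and they have equal expectations by symmetry. Hence
\begin{equation}\label{in}
\E(w_1R^2-x_1R)=0 .
\end{equation}
Let $S$ be the same ratio with the first pair left out. It is distributed as $R_d$ and is independent of $(x_1,w_1)$. Hence
\begin{equation}\label{out}
\E(w_1S^2-x_1S)=\E(w_1)\,\E(R_d^2).
\end{equation}
The integrands in Eq.~\eqref{in} and \eqref{out} differ by at most $3w_1|R-S|$, and
\[
|R-S|=\frac{|x_1-w_1S|}{W_{d+1}}\le\frac{2w_1}{W_{d+1}} .
\]
This gives the inequality in Eq.~\eqref{main}. The limit follows by dominated convergence, since $w_1^2/W_{d+1}\le w_1$ and $W_{d+1}\to\infty$ almost surely. \done

\section{Distance Concentration}\label{sec3}
Concentration of the Minkowski distance goes back to Beyer et al.\ \cite{BGRS}, and was developed in \cite{AHK}, \cite{FWV}, \cite{BM} before \cite{PGW}. The ingredients of Lemma 1 also have a history. Sharing a sum equally among its terms by symmetry is the basis of Doob's martingale proof of the strong law \cite{Doob}. Deleting one observation to gain independence is familiar from Stein's method \cite{Rei} and from stability arguments in learning theory \cite{BE}. Closest in spirit is the recent proof of the strong law by Diskin and Kireeva \cite{DK}, which uses the independence of a single term from the limiting behavior of the averages. What we add is the use of these ideas on the bounded ratio, through Eq.~\eqref{in} and \eqref{out}. We are not aware of an earlier appearance of this argument.

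\subsection{Minkowski Distance}\label{mink}

\head{Definition:} Fix a real $k>0$ and an integer $n\ge2$. For data points $P_d^i=(p_1^i,\ldots,p_d^i)$, $1\le i\le n$, and a query $Q_d=(q_1,\ldots,q_d)$, let $D_{d,\min}$ and $D_{d,\max}$ be the smallest and largest of the distances
\[
\|P_d^i-Q_d\|_k=\Big(\sum_{j=1}^d|p_j^i-q_j|^k\Big)^{1/k}.
\]
The relative distance ratio is $\RDR=(D_{d,\max}-D_{d,\min})/D_{d,\min}$. We set $\RDR=\infty$ if $D_{d,\min}=0$.

\head{Theorem 1:} Suppose that the dimensions $(p_j^1,\ldots,p_j^n,q_j)$, $j\ge1$, are IID, and that $\E|p_1^i-q_1|^k=\mu\in(0,\infty)$ for every $i$. Then $\RDR\pto0$.

\pf For two data points $A_d=(a_j)$ and $B_d=(b_j)$, take
\begin{equation}\label{xw}
x_j=|a_j-q_j|^k-|b_j-q_j|^k,\qquad w_j=|a_j-q_j|^k+|b_j-q_j|^k .
\end{equation}
Lemma 1 gives $\E(R_d^2)\to0$, where
\[
R_d=\frac{\|A_d-Q_d\|_k^k-\|B_d-Q_d\|_k^k}{\|A_d-Q_d\|_k^k+\|B_d-Q_d\|_k^k}.
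\]
Let $\varepsilon>0$ and $\theta=\frac{(1+\varepsilon)^k-1}{(1+\varepsilon)^k+1}$. If $\RDR>\varepsilon$ and $D_{d,\max}>0$, then $|R_d|>\theta$ for the pair formed by the farthest and nearest points. By Markov's inequality,
\begin{equation}\label{union}
\Pr(\RDR>\varepsilon)\le\Pr(D_{d,\max}=0)+\theta^{-2}\sum_{\text{pairs}}\E(R_d^2).
\end{equation}
The first term is at most $\Pr(p_1^1=q_1)^d$, which tends to zero because $\mu>0$. So does each of the $\binom n2$ other terms. \done

\medskip
The proof of the main theorem is now complete. The rest of this subsection explains its hypotheses and gives supplements on which it does not depend.

\head{The Hypotheses.} The limit is taken in probability, as in \cite{BGRS}, \cite{BM} and in the form of Slutsky's theorem used in \cite{PGW}. No independence is required within a dimension. The $n$ moments are automatically equal when the data points share a distribution and are independent of the query. The condition $\mu>0$ only excludes the case in which all distances vanish.

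The statement in \cite{PGW} mentions no moment condition, but it is false without some restriction on the tails. Take $n=2$, $Q_d=0$ and independent coordinates distributed as $|g|^{-2/k}$, with $g$ standard normal. Since $\E e^{-t/g^2}=e^{-\sqrt{2t}}$ for $t\ge0$, a sum of $d$ independent copies of $g^{-2}$ is distributed as $d^2g^{-2}$. Thus $\RDR$ has the same nondegenerate distribution for every $d$. Our moment condition is that of \cite{BM}, and is weaker than the one needed for the variance computation in \cite{PGW}.

\head{Rate of Convergence.} Symmetry gives $\E(w_1/W_{d+1})\le1/(d+1)$. If $w_1\le M$, Eq.~\eqref{main} therefore yields
\[
\E(R_d^2)\le\frac{6M}{(d+1)\,\E w_1}.
\]
Since $\theta\sim k\varepsilon/2$ for small $\varepsilon$, Eq.~\eqref{union} shows that $\RDR$ is $O(d^{-1/2})$ in probability. This is the order that \cite{PGW} derives from the central limit theorem.

\head{Almost Sure Convergence.} Theorem 1 also holds if the limit is read almost surely. We include a proof for completeness. It combines the classical last-exit decomposition for reversed martingales with the independence idea used in \cite{DK}, and we claim no novelty for it.

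In the setting of Lemma 1, fix $\theta>0$ and let $F=\{W_d\to\infty,\ \limsup_d R_d>\theta\}$. Altering finitely many pairs does not affect $F$, so $F$ is independent of $(x_1,w_1)$. For $d\le N$, let $F_{d,N}$ be the part of $F$ on which $d$ is the last index up to $N$ with $R_d>\theta$. This event is symmetric in the first $d$ pairs, so
\[
\E(x_1-\theta w_1;F_{d,N})=\tfrac1d\,\E\big(W_d(R_d-\theta);F_{d,N}\big)\ge0 .
\]
For fixed $N$ these events are disjoint, and their union increases to $F$ as $N\to\infty$. Hence
\[
0\le\E(x_1-\theta w_1;F)=-\theta\,\E(w_1)\Pr(F),
\]
and $\Pr(F)=0$. Applying this to $x_j$ and to $-x_j$, for all rational $\theta>0$, gives $R_d\to0$ almost surely. This holds for each pair of data points, and $D_{d,\max}>0$ eventually, so $\RDR\to0$ almost surely.

\head{Arbitrary Query Points.} It is remarked in \cite{PGW} that the query can be placed anywhere. A general fixed query does not have identically distributed coordinates, so this goes beyond Theorem 1. Giannella \cite{Gia} obtained such a result for data and queries in the unit cube. The following version needs no boundedness. Its proof uses the sign symmetry of self-normalized sums, as in \cite{Efr}, and the classical fact that the largest term of an integrable IID sum is negligible, which we reprove.

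\head{Proposition 1:} Suppose that all the entries $p_j^i$ are IID and nonconstant, with $\E|p_1^1|^k<\infty$. Then $\sup_{Q_d\in\mathbb R^d}\Pr(\RDR>\varepsilon)\to0$ for every $\varepsilon>0$. Consequently, $\RDR\pto0$ for any random queries independent of the data.

\pf Fix $Q_d$ and use Eq.~\eqref{xw}. Exchanging $a_j$ with $b_j$ preserves the joint distribution, changes the sign of $x_j$, and fixes $W_d$ and every other $x_l$. The cross terms in $\E(R_d^2)$ therefore vanish. As $\sum_j|x_j|\le W_d$,
\[
\E(R_d^2)=\E\Big(\sum_{j\le d}x_j^2/W_d^2\Big)\le\E\Big(\max_{j\le d}|x_j|/W_d\Big).
\]
Put $v_j=|a_j-b_j|^k$, $V_d=\sum_{j\le d}v_j$ and $m_d=\max_{j\le d}v_j/V_d$. These do not involve the query, and $V_d\le2^kW_d$. When $V_d>0$, the numbers $|a_j-q_j|/W_d^{1/k}$ and $|b_j-q_j|/W_d^{1/k}$ lie in $[0,1]$ and differ by at most $2m_d^{1/k}$. When $V_d=0$, every $x_j$ is zero. Hence
\[
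\E(R_d^2)\le\E\,\omega\big(2m_d^{1/k}\big),
\]
where $\omega\le1$ is the modulus of continuity of $t\mapsto t^k$ on $[0,1]$. Choose $c>0$ with $e^c\,\E e^{-v_1}<1$. For every $\eta>0$, Markov's inequality gives
\[
\Pr(m_d>\eta)\le\Pr(V_d\le cd)+d\Pr(v_1>\eta cd)
\le\big(e^c\,\E e^{-v_1}\big)^d+\frac{\E(v_1;v_1>\eta cd)}{\eta c}\longrightarrow0 .
\]
Thus $\E(R_d^2)\to0$ uniformly in $Q_d$. Also $\Pr(D_{d,\max}=0)\le\Pr(a_1=b_1)^d\to0$, and Eq.~\eqref{union} proves the first claim. The second follows by conditioning on the query. \done

\subsection{Chebyshev Distance}
For $k=\infty$, the distribution function computed in \cite{PGW} already gives the result, and the moment computations that follow it there can be omitted.

\head{Theorem 2:} If $a_1,a_2,\ldots$ are independent and uniform on $[s,t]$, where $0\le s\le t$, then the Chebyshev distance $\max_{j\le d}a_j$ from $A_d$ to the origin tends to $t$.

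\pf The maximum is at most $t$, and $\Pr(\max_{j\le d}a_j\le t-\varepsilon)=\Pr(a_1\le t-\varepsilon)^d\to0$ for every $\varepsilon>0$. Since the maximum is nondecreasing in $d$, the convergence is also almost sure. \done

\subsection{Cosine Distance}
The cosine is a function of two ratios of the kind treated in Lemma 1.

\head{Theorem 3:} If all coordinates of $A_d=(a_j)$ and $B_d=(b_j)$ are independent and uniform on $[s,t]$, where $s<t$, then
\[
\cos\langle A_d,B_d\rangle\pto\gamma:=\frac{(\E a_1)^2}{\E(a_1^2)}=\frac34\left(1+\frac{st}{s^2+st+t^2}\right).
\]

\pf The value of $\gamma\in[0,1]$ follows from $\E a_1=(s+t)/2$ and $\E(a_1^2)=(s^2+st+t^2)/3$. Let $w_j=a_j^2+b_j^2$. Lemma 1 applies both to $x_j=a_jb_j-\gamma w_j/2$ and to $\tilde x_j=a_j^2-b_j^2$. The corresponding ratios $R_d$ and $\tilde R_d$ tend to zero in probability, and
\[
\cos\langle A_d,B_d\rangle=\frac{\gamma+2R_d}{\sqrt{1-\tilde R_d^{\,2}}}\pto\gamma .
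\]
By Section \ref{mink}, the convergence is almost sure as well. \done

\subsection{Comparative Analysis}
A derivation of Theorem 1 that quotes the law of large numbers takes two lines, but it quotes an equivalent statement. Indeed, take $n=2$, $k=1$, $Q_d=0$, nonnegative $a_j$ of mean $\mu$, and $b_j=\mu$. Theorem 1 then says that $(a_1+\cdots+a_d)/d\pto\mu$, and the general weak law follows by taking positive and negative parts. We therefore compare the proofs with this step included.

\head{Variance Computation.} The route of \cite{BGRS} and \cite{PGW} is short when it is carried out with Chebyshev's inequality. It requires a moment of order $2k$, so it does not prove Theorem 1 in the generality above.

\head{Weak Law of Large Numbers.} To reach a moment of order $k$, as in \cite{BM}, one classically cuts each term at a level, bounds the variance of the bounded part, bounds the remainder separately, and lets the level grow. Alternatively, one expands a transform at the origin and passes back from transforms to distributions \cite{Fel}. Lemma 1 replaces either procedure by the subtraction of Eq.~\eqref{in} from Eq.~\eqref{out}. It does not even need to know that $W_d$ grows linearly, only that it diverges.

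\head{Short Proofs of the Strong Law.} Curien \cite{Cur} uses truncation, time reversal and optional stopping. Chin \cite{Chin} uses the maximal ergodic inequality and a zero--one argument. Diskin and Kireeva \cite{DK} work with an event determined by the limiting behavior of the sequence. An argument of this last kind is written out in Section \ref{mink}, where it needs a tail event, a last-exit decomposition and two one-sided bounds. These proofs give almost sure convergence, and we do not claim to shorten them for that purpose. For Theorem 1, Lemma 1 dispenses with all of these devices, and it gives an explicit bound in each finite dimension.

\section{Manifold Effect}\label{sec4}
The remaining theorem of \cite{PGW} concerns the cumulative contribution ratio (CCR) in principal component analysis. The rank argument given there is sufficient, without the accompanying asymptotic analysis of the trace.

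\head{Definition:} For $n\ge2$ samples $\mathbf x_1,\ldots,\mathbf x_n\in\mathbb R^d$ with mean $\bar{\mathbf x}$, let $\lambda_1\le\cdots\le\lambda_d$ be the eigenvalues of $\mathbf C=\frac1n\sum_l(\mathbf x_l-\bar{\mathbf x})(\mathbf x_l-\bar{\mathbf x})^T$. For $d>n$ and $\mathbf C\ne0$, put $\CCR=\sum_{i\le d-n}\lambda_i\big/\sum_{i\le d}\lambda_i$.

\head{Theorem 4:} If $n$ is fixed and the entries of the samples are IID and nonconstant, then $\CCR$ is defined and equal to zero with probability tending to one.

\pf The matrix $\mathbf C$ is positive semidefinite of rank at most $n$, so $\lambda_1=\cdots=\lambda_{d-n}=0$. If $\mathbf C=0$, then $\mathbf x_1=\mathbf x_2$. This has probability $r^d$, where $r<1$ is the probability that two entries coincide. \done

\section{Conclusion}\label{sec5}
Distance concentration can be proved without finding the value around which the distances concentrate. The relative difference of two $k$-th powers of distances satisfies a quadratic identity in which all dimensions play the same role. Leaving out one dimension barely changes that identity, and turns it into a formula for the mean square of the relative difference, which must therefore tend to zero. This proves the Minkowski theorem for every $k>0$ under a moment of order $k$, and the cosine theorem follows from the same lemma.

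\begin{thebibliography}{99}
\bibitem{PGW} D. Peng, Z. Gui, H. Wu. Interpreting the curse of dimensionality from distance concentration and manifold effect. arXiv:2401.00422.
\bibitem{BM} G. Biau, D. M. Mason. High-dimensional $p$-norms. arXiv:1311.0587, Section 3.
\bibitem{BGRS} K. Beyer, J. Goldstein, R. Ramakrishnan, U. Shaft. When is ``nearest neighbor'' meaningful? ICDT 1999, LNCS 1540, 217--235.
\bibitem{AHK} C. C. Aggarwal, A. Hinneburg, D. A. Keim. On the surprising behavior of distance metrics in high dimensional space. ICDT 2001, LNCS 1973, 420--434.
\bibitem{FWV} D. Fran\c{c}ois, V. Wertz, M. Verleysen. The concentration of fractional distances. IEEE Trans. Knowl. Data Eng. 19 (2007), 873--886.
\bibitem{Doob} J. L. Doob. \emph{Stochastic Processes}. Wiley, 1953, Chapter VII.
\bibitem{Rei} G. Reinert. A weak law of large numbers for empirical measures via Stein's method. Ann. Probab. 23 (1995), 334--354.
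\bibitem{BE} O. Bousquet, A. Elisseeff. Stability and generalization. J. Mach. Learn. Res. 2 (2002), 499--526.
\bibitem{DK} S. Diskin, A. Kireeva. On shared responsibility, fish, and the strong law of large numbers. arXiv:2611.15294.
\bibitem{Gia} C. Giannella. New instability results for high dimensional nearest neighbor search. arXiv:0906.0684.
\bibitem{Efr} B. Efron. Student's $t$-test under symmetry conditions. J. Amer. Statist. Assoc. 64 (1969), 1278--1302.
\bibitem{Fel} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, 1971.
\bibitem{Cur} N. Curien. Yet another proof of the strong law of large numbers. arXiv:2109.04315.
\bibitem{Chin} C. W. Chin. A gambler that bets forever and the strong law of large numbers. arXiv:2105.03803.
\end{thebibliography}

\end{document}
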